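\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{note}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\bpara}[1]{\smallskip\paragraph{\textbf{#1}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HP}{\mathbb H^+}
\newcommand{\HM}{\mathbb H^-}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcR}{\mathcal R}
\newcommand{\bG}{\mathbf G}
\newcommand{\Bc}{\mathcal B_c(\R)}
\newcommand{\ESD}{\mathrm{ESD}}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\SPN}{\mathrm{SPN}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
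\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}

\begin{document}

\title[A short proof for the Cauchy noise loss]{A short proof of the main theorems\\ on the Cauchy noise loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayase's Cauchy noise loss fits a compound Wishart or signal-plus-noise model to the spectrum of a single sample matrix. It is justified by two theorems. They provide deterministic spectral distributions for which the determination gap vanishes uniformly, and whose Cauchy transforms can be computed by iteration and differentiated implicitly. We give a short, self-contained proof of both theorems that uses no free probability. One recursion for matrix-valued moments produces the distributions and the fixed points for both models. The Schwarz lemma then settles every assertion about the iterations. The proof also gives uniformity over the whole parameter space.
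\end{abstract}

\maketitle

\section{Introduction}

\noindent In statistics and signal processing one often observes a single large matrix and wants to recover the parameters of the random matrix model behind it. This is possible because the empirical spectral distribution (ESD) of such a matrix is close to a deterministic measure $\mu^\Box(\theta)$, which depends only on the parameter $\theta$.

\bpara{Cauchy Noise Loss}
Hayase \cite{Hay} proposed to convolve both measures with a Cauchy distribution and to minimize the resulting cross-entropy. The main results \cite[Theorems 4.4 and 4.5]{Hay} justify this for the compound Wishart (CW) and signal-plus-noise (SPN) models. They state that the error made by using the ESD in place of its deterministic approximation, called the \emph{determination gap}, tends to zero uniformly. They also state that the Cauchy transform of $\mu^\Box(\theta)$ and its gradient are given by fixed point iterations and implicit differentiation.

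\bpara{The Original Proof}
In \cite{Hay}, $\mu^\Box(\theta)$ is the distribution of an operator built from free circular elements. Its moments are compared with those of the ESD by the genus expansion and by the expansion of fluctuations, each in a real and a complex version. Uniformity follows from a general theorem \cite[Theorem 5.17]{Hay}, proved by tightness, the method of moments, truncation and the Arzel\`a--Ascoli theorem. The iterations rest on $R$-transforms, on operator-valued free cumulants, and on the theorems of Helton--Rashidi Far--Speicher \cite{HRS} and Belinschi--Mai--Speicher \cite{BMS}. Both of these theorems use the Earle--Hamilton theorem.

\bpara{Our Contribution}
We prove \cite[Theorems 4.4, 4.5 and 5.17]{Hay} in full from textbook facts. There are three steps.

First, we treat the two models as cases of $(A+\sigma Z)^*V(A+\sigma Z)$, over $\R$ and $\C$ at once. One integration by parts gives an approximate recursion for matrix-valued moments. The exact recursion \emph{defines} $\mu^\Box(\theta)$, and its sum is the fixed point equation. Since the recursion is triangular, no stability analysis is needed.

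Second, Taylor's formula bounds the determination gap directly by differences of moments. This replaces the compactness arguments and removes the bound on the candidate parameter.

Third, the first step has already exhibited the fixed points, and an explicit formula gives the subordination point. So no existence theorem is required, and no limit has to be identified afterwards. It remains to see that a given fixed point attracts, and this is the Schwarz lemma.

\section{Related Work}

\noindent The fixed point equations go back to Marchenko--Pastur \cite{MP} for the CW model and to Dozier--Silverstein \cite{DS} for the SPN model. See Hachem--Loubaton--Najim \cite{HLN} for deterministic equivalents. Proofs by resolvents, for example \cite{HLN,Cho}, cover non-Gaussian entries, but they have to solve the equation and control its stability. Bandeira--Boedihardjo--van Handel \cite{BBvH} compare general Gaussian matrices with free operators by interpolation, starting from asymptotic freeness. Such results could replace the moment estimates in \cite{Hay}, at the price of importing their proofs, and they do not treat the subordination iteration. We know of no earlier complete proof of Hayase's theorems other than the original one.

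The individual devices below are known. What we add is an arrangement in which they suffice.

Integration by parts combined with the Poincar\'e inequality is the method of Pastur \cite{Pas} and Haagerup--Thorbj{\o}rnsen \cite{HT}. For moment recursions obtained by integration by parts, see Tropp \cite{Tro}. Our recursion is a variant of the one for operator-valued semicircular moments \cite{ROBS}. The description of deterministic equivalents as limits of amplified models is due to Speicher--Vargas \cite{SV}.

The Lipschitz bound for the loss and the use of the linearization $\Lambda$ are taken from \cite{Hay}. Bounds on Lipschitz statistics by moments appear in Kong--Valiant \cite{KV}, and the Hermite estimate that we use appears in \cite[Lemma 16]{SGK}.

The fact that an upward shift contracts the hyperbolic metric is used in Ajanki--Erd\H{o}s--Kr\"uger \cite[Chapter 4]{AEK}. Our inequality \eqref{eq:contract} is a commutative version of an estimate of Belinschi--Vinnikov \cite{BV}. Formula \eqref{eq:psi} is the relation between subordination functions in \cite[Theorem 2.2(2)]{BMS}, read as a definition. No result of the papers named in this section is assumed.

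\section{Random Matrix Models}

\bpara{Basic Notation}
Throughout, $p\ge d\ge1$ are integers. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The open upper and lower half-planes are $\mathbb H^\pm$, and $\mathbb H^\pm(\C^m):=(\mathbb H^\pm)^m$. Inverses, imaginary parts and inequalities in $\C^m$ are entrywise. For $z\in\HP$ we take $\sqrt z\in\HP$. A holomorphic map $F$ has derivative $F'$ and iterates $F^{\circ n}$.

We write $\Bc$ for the compactly supported probability measures on $\R$, and $m_k(\mu):=\int x^k\mu(dx)$. For a self-adjoint matrix $W$ with eigenvalues $\lambda_1,\dots,\lambda_d$, put $\ESD(W):=d^{-1}\sum_j\delta_{\lambda_j}$ and $m_k(W):=d^{-1}\Tr W^k$.

\subsection{Gaussian Random Matrix Models}

\begin{defn}
Let $Z$ be a $p\times d$ Ginibre matrix. Its entries are independent centered Gaussians with $\E|Z_{ij}|^2=1/d$, either all real or all complex and rotation invariant. For $A\in M_{p,d}(\C)$, $\sigma\in\R$ and $V=V^*\in M_p(\C)$, put
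\[
W(A,\sigma,V):=(A+\sigma Z)^*V(A+\sigma Z).
\]
\begin{enumerate}
\item The \emph{CW model} is $W_\CW(V):=W(0,1,V)$. Its parameter space $\Theta_\CW(p,d)$ consists of all such $V$.
\item The \emph{SPN model} is $W_\SPN(A,\sigma):=W(A,\sigma,I_p)$. Its parameter space $\Theta_\SPN(p,d)$ consists of all such $(A,\sigma)$.
\end{enumerate}
In either model, a sequence of parameters $\varphi_d\in\Theta(p_d,d)$ is \emph{bounded} if $p_d/d$ and the corresponding quantities $\|A\|,|\sigma|,\|V\|$ are bounded in $d$. The Ginibre matrices for different $d$ may be coupled in any way.
\end{defn}

We use three standard facts. Here $\xi=(\xi_\alpha)$ is a standard real Gaussian vector and $f$ is a real polynomial.
\begin{enumerate}
\item[(G1)] Integration by parts: $\E[\xi_\alpha f(\xi)]=\E[\partial_\alpha f(\xi)]$.
\item[(G2)] The Poincar\'e inequality \cite[Theorem 3.20]{BLM}: $\operatorname{Var}f(\xi)\le\E|\nabla f(\xi)|^2$.
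\item[(G3)] If $p/d\le M$, then $\E\|Z\|^k$ is bounded in terms of $k$ and $M$.
\end{enumerate}
For real $Z$, (G3) follows from the net bound $\mathbb P\bigl(\sqrt d\,\|Z\|>C(\sqrt p+\sqrt d+t)\bigr)\le2e^{-t^2}$, $t>0$, where $C$ is absolute \cite[Theorem 4.4.5]{Ver}. For complex $Z$, apply this to the real and imaginary parts.

\subsection{Cauchy Transform and Cauchy Cross-Entropy}

\begin{defn}
Let $\mu\in\Bc$, $\gamma>0$ and $P_\gamma(x):=\gamma/(\pi(x^2+\gamma^2))$. The \emph{Cauchy transform} of $\mu$ is $G_\mu(z):=\int(z-t)^{-1}\mu(dt)$. It maps $\HP$ into $\HM$. Put
\[
\ell_\gamma(x,\mu):=-\log\Bigl[-\frac1\pi\Im G_\mu(x+i\gamma)\Bigr]=-\log (P_\gamma*\mu)(x).
\]
For a probability measure $\nu$ with $m_2(\nu)<\infty$, the \emph{Cauchy cross-entropy} is
\[
H_\gamma(\nu,\mu):=\int\ell_\gamma(x,\mu)\,(P_\gamma*\nu)(x)\,dx.
\]
Convergence of this integral is checked in Section~\ref{ssec:gap}.
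\end{defn}

\section{Algorithm}

\noindent The optimization algorithm of \cite{Hay} evaluates the loss and its gradient by means of the next two theorems. Both are proved in Section~\ref{ssec:main}.

\begin{note}
For $z\in\HP$, $v\in\R^p$ and $b\in\HM$, put
\[
\mcR(b,v):=\frac1d\sum_{i=1}^p\frac{v_i}{1-v_ib},\qquad \mcG_{z,v}(b):=\bigl(z-\mcR(b,v)\bigr)^{-1}.
\]
For $\zeta\in\HP(\C^2)$, $\sigma\in\R$ and $b\in\HM(\C^2)$, put
\[
\mcG_{\zeta,\sigma}(b):=\bigl(\zeta-\sigma^2\eta(b)\bigr)^{-1},\qquad\text{where }\eta(x,y):=\bigl((p/d)y,\,x\bigr).
\]
For $a\in\R^d$ and $b\in\HP(\C^2)$, put
\[
G_a(b):=\Bigl(\frac{b_2}d\sum_{k=1}^d\frac1{b_1b_2-a_k^2},\ \ \frac{b_1}p\sum_{k=1}^d\frac1{b_1b_2-a_k^2}+\frac{p-d}{pb_2}\Bigr).
\]
\end{note}

\begin{thm}\label{thm:CW}
There are measures $\mu^\Box_\CW(V)\in\Bc$, indexed by $p$, $d$ and $V\in\Theta_\CW(p,d)$, with the following properties.
\begin{enumerate}
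\item For every $\gamma>0$ and every bounded sequence $\varphi_d\in\Theta_\CW(p_d,d)$, almost surely
\[
\lim_{d\to\infty}\ \sup_{\theta\in\Theta_\CW(p_d,d)}\bigl|H_\gamma\bigl(\ESD(W_\CW(\varphi_d)),\mu^\Box_\CW(\theta)\bigr)-H_\gamma\bigl(\mu^\Box_\CW(\varphi_d),\mu^\Box_\CW(\theta)\bigr)\bigr|=0.
\]
\item Let $v$ list the eigenvalues of $V$. For all $z\in\HP$ and $b_0\in\HM$,
\[
G_{\mu^\Box_\CW(V)}(z)=\lim_{n\to\infty}\mcG_{z,v}^{\circ n}(b_0).
\]
\item $\mu^\Box_\CW(U^*VU)=\mu^\Box_\CW(V)$ for every unitary $U$.
\item For every $z\in\HP$, the function $V\mapsto G_{\mu^\Box_\CW(V)}(z)$ is $C^\infty$, and $\id-\mcG_{z,v}'\bigl(G_{\mu^\Box_\CW(V)}(z)\bigr)$ is invertible.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:SPN}
There are measures $\mu^\Box_\SPN(A,\sigma)\in\Bc$, indexed by $p$, $d$ and $(A,\sigma)\in\Theta_\SPN(p,d)$, with the following properties.
\begin{enumerate}
\item Theorem~\ref{thm:CW}(1) holds with $\SPN$ in place of $\CW$.
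\item Let $a$ list the singular values of $A$. For every $\zeta\in\HP(\C^2)$, the limit
\[
G_\sigma(\zeta):=\lim_{n\to\infty}\mcG_{\zeta,\sigma}^{\circ n}(b_0)
\]
exists and is the same for all $b_0\in\HM(\C^2)$. Put $h_a(b):=G_a(b)^{-1}-b$ and $h_\sigma(b):=G_\sigma(b)^{-1}-b$. Then
\[
\Psi_{\zeta,a,\sigma}(b):=h_a\bigl(h_\sigma(b)+\zeta\bigr)+\zeta
\]
maps $\HP(\C^2)$ into itself. The limit $\psi(\zeta,a,\sigma):=\lim_n\Psi_{\zeta,a,\sigma}^{\circ n}(\psi_0)$ exists and is the same for all $\psi_0\in\HP(\C^2)$. For $z\in\HP$,
\begin{equation}\label{eq:SPNformula}
G_{\mu^\Box_\SPN(A,\sigma)}(z)=\frac1{\sqrt z}\,G_\sigma\bigl(\psi((\sqrt z,\sqrt z),a,\sigma)\bigr)_1 .
\end{equation}
\item $\mu^\Box_\SPN(U_1AU_2,\sigma)=\mu^\Box_\SPN(A,\sigma)$ for all unitaries $U_1,U_2$.
\item For every $z\in\HP$, the function $(A,\sigma)\mapsto G_{\mu^\Box_\SPN(A,\sigma)}(z)$ is $C^\infty$. For every $\zeta\in\HP(\C^2)$, the maps $\id-\mcG_{\zeta,\sigma}'(G_\sigma(\zeta))$ and $\id-\Psi_{\zeta,a,\sigma}'(\psi(\zeta,a,\sigma))$ are invertible.
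\end{enumerate}
\end{thm}

\begin{rmk}
Property (2) determines the measures, so they coincide with those of \cite{Hay}. All $v\in\R^p$ and $a\in\R^d$ are covered, since $G_a$ does not depend on the signs of the $a_k$. Two restrictions of \cite{Hay} are absent here: the norm bound on $\theta$ in (1), and the condition $\Im z>\max_i|v_i|$ in Theorem~\ref{thm:CW}(2).

In \cite[Theorem 4.4(2)]{Hay} the initial point is printed as $b_0\in\HP$, although the map is defined there on $\HM$. This is a misprint. Indeed, for $p=d=v=1$ the fixed point equation is $zb(1-b)=1$, and its second root lies in $\HP$.
\end{rmk}

\section{Theory}

\subsection{Deterministic Equivalents}

\begin{note}
Split $Y\in M_{d+p}(\C)$ into blocks $Y_{11},Y_{12},Y_{21},Y_{22}$, with $Y_{11}$ of size $d\times d$. Identify $b\in\C^2$ with $\diag(b_1I_d,b_2I_p)$. For such $Y$ and for $X\in M_{p,d}(\C)$, put
\[
\Lambda(X):=\begin{pmatrix}0&X^*\\X&0\end{pmatrix},\qquad
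\tau(Y):=\Bigl(\frac1d\Tr Y_{11},\frac1p\Tr Y_{22}\Bigr),\qquad
\Sigma(Y):=\eta(\tau(Y)).
\]
The entries of $\tau$ are denoted by $\tau_1,\tau_2$. Clearly $\|\Sigma(Y)\|\le(p/d)\|Y\|$.
\end{note}

Fix $A$, $\sigma$ and a matrix $D\in M_{d+p}(\C)$. We compare the random matrices
\[
R_k:=\bigl(D\Lambda(A+\sigma Z)\bigr)^kD\qquad(k\ge0)
\]
with the deterministic matrices defined by
\begin{equation}\label{eq:rec}
R^\Box_0:=D,\qquad R^\Box_{k+1}:=D\Lambda(A)R^\Box_k+\sigma^2D\sum_{i+j=k-1}\Sigma(R^\Box_i)R^\Box_j .
\end{equation}
Such sums run over $i,j\ge0$, and are empty for $k=0$.

\begin{lem}\label{lem:rec}
Suppose that $p/d,\|A\|,|\sigma|,\|D\|\le M$. Then, with constants depending only on $k$ and $M$,
\[
\E|\tau(R_k)-\E\tau(R_k)|^2=O(d^{-2}),\qquad \|\E R_k-R_k^\Box\|=O(d^{-1}).
\]
\end{lem}

\begin{proof}
By (G3), each moment of $\|R_k\|$ is $O(1)$. Write $S:=\Lambda(Z)=\sum_\alpha\xi_\alpha S_\alpha$, where the $\xi_\alpha$ are the standardized real coordinates of $Z$ and the $S_\alpha$ are deterministic. The product rule gives
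\begin{equation}\label{eq:leibniz}
\partial_\alpha R_k=\sigma\sum_{i+j=k-1}R_iS_\alpha R_j .
\end{equation}
For a real unit vector $u$ we have $\|\sum_\alpha u_\alpha S_\alpha\|_F\le\sqrt{2/d}$. Also $|\tau_l(Y)|\le\|Y\|_F/\sqrt d$ for $l=1,2$. So the derivative of $\tau_l(R_k)$ in the direction $u$ has modulus at most $\sqrt2\,|\sigma|d^{-1}\sum_{i+j=k-1}\|R_i\|\|R_j\|$. The first estimate follows from (G2), applied to real and imaginary parts.

For deterministic $Y$, block multiplication gives
\[
\sum_\alpha S_\alpha YS_\alpha
=\E\begin{pmatrix}Z^*Y_{22}Z&Z^*Y_{21}Z^*\\ ZY_{12}Z&ZY_{11}Z^*\end{pmatrix}
=\Sigma(Y)+\frac\kappa d\begin{pmatrix}0&Y_{21}^{\mathsf T}\\Y_{12}^{\mathsf T}&0\end{pmatrix},
\]
where $\kappa=1$ for real $Z$ and $\kappa=0$ for complex $Z$. The last term has norm at most $\|Y\|/d$. Hence (G1) and \eqref{eq:leibniz} yield, in operator norm,
\[
\E[SR_k]=\sigma\sum_{i+j=k-1}\E[\Sigma(R_i)R_j]+O(d^{-1})
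=\sigma\sum_{i+j=k-1}\Sigma(\E R_i)\,\E R_j+O(d^{-1}).
\]
The second equality uses the first estimate and the Cauchy--Schwarz inequality. Since $R_{k+1}=D\Lambda(A)R_k+\sigma DSR_k$, the matrices $\E R_k$ satisfy \eqref{eq:rec} up to errors $O(d^{-1})$. The second estimate follows by induction on $k$.
\end{proof}

If $p/d,\|A\|,|\sigma|\le M$, so that $M\ge1$, then induction in \eqref{eq:rec} also gives
\begin{equation}\label{eq:growth}
\|R_k^\Box\|\le c_kM^{2k}\|D\|^{k+1}\le(3M^2)^k\|D\|^{k+1}
\end{equation}
for every $D$. Here $c_0=1$ and $c_{k+1}=c_k+\sum_{i+j=k-1}c_ic_j$. These are the Motzkin numbers, which count the nonnegative walks from $0$ to $0$ with $k$ steps in $\{0,\pm1\}$. Thus $c_k\le3^k$.

From now on we take
\[
D=\diag(\zeta_1^{-1}I_d,\ \zeta_2^{-1}V),\qquad \zeta_1,\zeta_2\in\C\setminus\{0\}.
\]
With $X=A+\sigma Z$ and $W=X^*VX$ we have $(D\Lambda(X))^2=(\zeta_1\zeta_2)^{-1}\diag(W,VXX^*)$. Therefore
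\begin{equation}\label{eq:traces}
\begin{gathered}
\tau(R_{2k+1})=0,\qquad \tau_1(R_{2k})=\frac{m_k(W)}{\zeta_1(\zeta_1\zeta_2)^k},\\
\tau_2(R_{2k})=\frac dp\,\frac{m_k(W)}{\zeta_2(\zeta_1\zeta_2)^k}+\frac{p-d}{p\zeta_2}\,\delta_{k0}\quad\text{if }V=I_p .
\end{gathered}
\end{equation}

\begin{prop}\label{prop:measure}
For each $(A,\sigma,V)$ there is a measure $\mu=\mu^\Box(A,\sigma,V)\in\Bc$, supported in $[0,\infty)$ if $V=I_p$, with the following properties.
\begin{enumerate}
\item The identities \eqref{eq:traces} hold with $R^\Box$ in place of $R$ and $m_k(\mu)$ in place of $m_k(W)$.
\item If $p/d,\|A\|,|\sigma|,\|V\|\le M$, then $\mu$ is supported in $[-9M^6,9M^6]$, and $\E|m_k(W)-m_k(\mu)|^2=O(d^{-2})$ with a constant depending only on $k$ and $M$.
\end{enumerate}
\end{prop}

\begin{proof}
Replace $(p,d,A,V)$ by $(np,nd,A\otimes I_n,V\otimes I_n)$, and denote the resulting random matrices by $W^{(n)}$ and $R_k^{(n)}$. The ratio $p/d$ and the normalized traces do not change, so the solution of \eqref{eq:rec} becomes $R_k^\Box\otimes I_n$. By Lemma~\ref{lem:rec},
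\begin{equation}\label{eq:amplify}
\lim_{n\to\infty}\E\tau(R_k^{(n)})=\tau(R_k^\Box).
\end{equation}
By \eqref{eq:traces}, every moment of the probability measure $\E\,\ESD(W^{(n)})$ converges as $n\to\infty$. These measures are therefore tight, and each power $x^k$ is uniformly integrable. Let $\mu$ be a weak limit point. Then $m_k(\mu)=\lim_n\E m_k(W^{(n)})$, and (1) follows from \eqref{eq:traces} and \eqref{eq:amplify}. If $V=I_p$, then $W^{(n)}\ge0$, so $\mu$ is supported in $[0,\infty)$.

For (2) take $\zeta=(1,1)$, so that $\|D\|\le M$, $m_k(W)=\tau_1(R_{2k})$ and $m_k(\mu)=\tau_1(R_{2k}^\Box)$. Lemma~\ref{lem:rec} gives the mean square estimate. By \eqref{eq:growth} we have $|m_k(\mu)|\le M(9M^6)^k$ for all $k$, which gives the support.
\end{proof}

\begin{defn}
Put $\mu^\Box_\CW(V):=\mu^\Box(0,1,V)$ and $\mu^\Box_\SPN(A,\sigma):=\mu^\Box(A,\sigma,I_p)$.
\end{defn}

\subsection{Analysis of Determination Gap}\label{ssec:gap}
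The next result is \cite[Theorem 5.17]{Hay}, with the supremum extended to all of $\Bc$.

\begin{thm}\label{thm:gap}
Let $\nu_d$ be probability measures on $\R$ with all moments finite, and let $\nu_d^\Box$ be probability measures on a fixed interval $[-K,K]$. Suppose that $m_k(\nu_d)-m_k(\nu_d^\Box)\to0$ for each $k$. Then for every $\gamma>0$,
\[
\lim_{d\to\infty}\ \sup_{\mu\in\Bc}\bigl|H_\gamma(\nu_d,\mu)-H_\gamma(\nu_d^\Box,\mu)\bigr|=0 .
\]
\end{thm}

\begin{proof}
Let $\mu\in\Bc$. The inequality $|P_\gamma'|\le P_\gamma/\gamma$ survives convolution with $\mu$, so $\gamma\ell_\gamma(\cdot,\mu)$ is $1$-Lipschitz. Moreover, $c/(1+x^2)\le (P_\gamma*\mu)(x)\le1/(\pi\gamma)$ for some $c>0$, so $\ell_\gamma(\cdot,\mu)$ is integrable against $P_\gamma$. Hence
\[
f(x):=\gamma\int\ell_\gamma(x+t,\mu)P_\gamma(t)\,dt
\]
is finite and $1$-Lipschitz. By Fubini's theorem, $\gamma H_\gamma(\nu,\mu)=\int f\,d\nu$, with absolute convergence, whenever $m_2(\nu)<\infty$.

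Let $\xi$ be a standard Gaussian variable and $\eps>0$. The function $f_\eps(x):=\E f(x+\eps\xi)$ satisfies $|f-f_\eps|\le\eps$. Differentiating the Gaussian density gives, for $k\ge1$,
\[
f_\eps^{(k)}(x)=\eps^{-k}\,\E\bigl[(f(x+\eps\xi)-f(x))\,\mathrm{He}_k(\xi)\bigr],
\]
where the Hermite polynomial $\mathrm{He}_k(\xi)$ has mean $0$ and variance $k!$. By the Cauchy--Schwarz inequality, $|f_\eps^{(k)}|/k!\le\beta_k:=\eps^{1-k}/\sqrt{k!}$ on $\R$. For even $n\ge 2$, the function $f_\eps$ thus differs from its Taylor polynomial of degree $n-1$ at $0$ by at most $\beta_nx^n$. Consequently
\[
\Bigl|\int f\,d\nu_d-\int f\,d\nu_d^\Box\Bigr|
\le2\eps+\sum_{k=1}^{n-1}\beta_k\bigl|m_k(\nu_d)-m_k(\nu_d^\Box)\bigr|+\beta_n\bigl(m_n(\nu_d)+m_n(\nu_d^\Box)\bigr).
\]
The right side does not depend on $\mu$, and its upper limit as $d\to\infty$ is at most $2\eps+2\beta_nK^n$. Let $n\to\infty$ and then $\eps\to0$.
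\end{proof}

\subsection{Iterative Methods and Gradients}

\bpara{Fixed Point Equations}
For $\mu\in\Bc$ supported in $[0,\infty)$, define a holomorphic map on $\HP(\C^2)$ by
\[
\bG_\mu(b):=\Bigl(\int\frac{\mu(dt)}{b_1-t/b_2},\ \ \frac dp\int\frac{\mu(dt)}{b_2-t/b_1}+\frac{p-d}{p}\,\frac1{b_2}\Bigr).
\]
Its $l$-th entry is an average of points $u\in\HM$ with $\Im(1/u)\ge\Im b_l$. The latter condition reads $-\Im u\ge|u|^2\Im b_l$, which describes a closed disc and so is preserved by averaging. Hence
\begin{equation}\label{eq:positive}
\bG_\mu(b)\in\HM(\C^2),\qquad \Im\bigl(\bG_\mu(b)^{-1}-b\bigr)\ge0 .
\end{equation}
The diagonal blocks of $(b-\Lambda(A))^{-1}$ are $(b_1-A^*A/b_2)^{-1}$ and $(b_2-AA^*/b_1)^{-1}$. So if $a$ lists the singular values of $A$, then
\begin{equation}\label{eq:Ga}
G_a(b)=\bG_{\ESD(A^*A)}(b)=\tau\bigl((b-\Lambda(A))^{-1}\bigr).
\end{equation}
If $v$ lists the eigenvalues of $V$ and $b\in\HM$, then
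\begin{equation}\label{eq:R}
\mcR(b,v)=\frac1d\Tr\bigl[(I_p-bV)^{-1}V\bigr],\qquad
\Im\mcR(b,v)=\frac1d\sum_{i=1}^p\frac{v_i^2\,\Im b}{|1-v_ib|^2}\le0 .
\end{equation}

\begin{prop}\label{prop:equations}
With $v$ and $a$ as above, the following hold.
\begin{enumerate}
\item If $\mu=\mu^\Box_\CW(V)$ and $z\in\HP$, then $G_\mu(z)$ is a fixed point of $\mcG_{z,v}$.
\item If $\mu=\mu^\Box_\SPN(A,\sigma)$ and $\zeta\in\HP(\C^2)$, then $g=\bG_\mu(\zeta)$ satisfies $g=G_a(\zeta-\sigma^2\eta(g))$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:positive} and \eqref{eq:R}, both sides of each equation are holomorphic in $z$, respectively $\zeta$. In case (1) put $\zeta=(\sqrt z,\sqrt z)$. By the identity theorem we may assume that $|\zeta_1|$ and $|\zeta_2|$ are large. Then $R:=\sum_kR_k^\Box$ converges absolutely by \eqref{eq:growth}. Summing \eqref{eq:rec} over $k$ gives
\begin{equation}\label{eq:dyson}
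R=D+D\bigl(\Lambda(A)+\sigma^2\Sigma(R)\bigr)R .
\end{equation}
Summing the identities of Proposition~\ref{prop:measure}(1) gives $\tau_1(R)=\zeta_2G_\mu(\zeta_1\zeta_2)$, and $\tau(R)=\bG_\mu(\zeta)$ if $V=I_p$.

(1) Here $A=0$ and $\sigma=1$. Put $G=G_\mu(z)$ and $r=d^{-1}\Tr R_{22}$, so that $\Sigma(R)=(r,\zeta_2G)$. The diagonal blocks of \eqref{eq:dyson} read
\[
\zeta_1R_{11}=I_d+rR_{11},\qquad \zeta_2(I_p-GV)R_{22}=V .
\]
The second gives $\zeta_2r=\mcR(G,v)$. The normalized trace of the first is then $zG=1+\mcR(G,v)G$, as required.

(2) Here $D=\zeta^{-1}$, so \eqref{eq:dyson} says that $R=(\zeta-\sigma^2\eta(g)-\Lambda(A))^{-1}$. Apply $\tau$ and use \eqref{eq:Ga}.
\end{proof}

\bpara{Convergence and Implicit Differentiation}
Call a holomorphic self-map $F$ of $\HP(\C^m)$ \emph{admissible} if there is $\eps>0$ such that $\Im F_j>\eps$ everywhere, for each $j$. Call a self-map $F$ of $\HM(\C^m)$ admissible if $x\mapsto F(x^{-1})^{-1}$ is. The maps $\mcG_{z,v}$ and $\mcG_{\zeta,\sigma}$ are admissible, because
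\[
\Im\bigl(z-\mcR(x^{-1},v)\bigr)\ge\Im z,\qquad \Im\bigl(\zeta-\sigma^2\eta(x^{-1})\bigr)\ge\Im\zeta .
\]

\begin{lem}\label{lem:schwarz}
Let $F$ be admissible, with a fixed point $w$.
\begin{enumerate}
\item $F^{\circ n}(x)\to w$ for every $x$. In particular, the fixed point is unique.
\item $\id-F'(w)$ is invertible.
\item Let $\theta$ range over a Euclidean space, and let each $F_\theta$ be admissible with a fixed point $w_\theta$. If $F_\theta(x)$ is $C^\infty$ in $(\theta,x)$, then $w_\theta$ is $C^\infty$ in $\theta$. The same holds for $\theta$ in an open subset.
\end{enumerate}
\end{lem}

\begin{proof}
The claims are invariant under conjugation by $x\mapsto x^{-1}$, so we work on $\HP(\C^m)$. The coordinates $u_j=(x_j-w_j)/(x_j-\overline{w_j})$ identify this domain with the unit polydisc, and
\[
\rho(x):=\max_j\frac{|x_j-w_j|^2}{\Im x_j\,\Im w_j}=\frac{4\|u\|_\infty^2}{1-\|u\|_\infty^2}.
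\]
Let $f\colon\HP(\C^m)\to\HP$ be holomorphic. As a function of $u$, the quotient $(f-f(w))/(f-\overline{f(w)})$ takes values in the unit disc and vanishes at $0$. By the Schwarz lemma on complex lines through $0$, its modulus is at most $\|u\|_\infty$. Equivalently,
\[
|f(x)-f(w)|^2\le\rho(x)\,\Im f(x)\,\Im f(w).
\]
Take $f=F_j-i\eps$ and divide by $\Im F_j(x)\Im w_j$. This gives
\begin{equation}\label{eq:contract}
\rho(F(x))\le q\,\rho(x),\qquad q:=1-\frac{\eps}{\max_j\Im w_j}\in(0,1).
\end{equation}
Hence $\rho(F^{\circ n}(x))\to0$, which is (1). Next put $x=w+ty$ in \eqref{eq:contract}, divide by $t^2$, and let $t\downarrow0$. We find that $F'(w)$ has norm at most $\sqrt q$ with respect to the norm $\max_j|y_j|/\Im w_j$. This proves (2). By (2) and the implicit function theorem, the equation $F_\theta(x)=x$ has a $C^\infty$ solution near any given $\theta$. By uniqueness this solution is $w_\theta$.
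\end{proof}

\subsection{Proof of Main Theorems}\label{ssec:main}

\begin{proof}[Proof of Theorem~\ref{thm:CW}]
Put $\nu_d=\ESD(W_\CW(\varphi_d))$ and $\nu_d^\Box=\mu^\Box_\CW(\varphi_d)$. By Proposition~\ref{prop:measure}(2), the measures $\nu_d^\Box$ are supported in a common bounded interval, and
\[
\E\sum_d|m_k(\nu_d)-m_k(\nu_d^\Box)|^2<\infty\qquad\text{for each }k.
\]
So the hypotheses of Theorem~\ref{thm:gap} hold almost surely, and (1) follows.

By Proposition~\ref{prop:equations}(1), the admissible map $\mcG_{z,v}$ fixes $G_{\mu^\Box_\CW(V)}(z)$. By \eqref{eq:R}, $\mcG_{z,v}(b)$ is $C^\infty$ in $(V,b)$. Lemma~\ref{lem:schwarz} gives (2) and (4). By (2), the Cauchy transform, and hence the measure, depends on $V$ only through its eigenvalues. This is (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SPN}]
The proof of (1) is the same as above.

For $a=0$ we have $G_a(b)=b^{-1}$. In this case Proposition~\ref{prop:equations}(2) says that the admissible map $\mcG_{\zeta,\sigma}$ fixes $\bG_{\mu^\Box_\SPN(0,\sigma)}(\zeta)$. By Lemma~\ref{lem:schwarz}, the limit $G_\sigma(\zeta)$ exists and equals this point, which is the only fixed point of $\mcG_{\zeta,\sigma}$. The same lemma shows that $G_\sigma(\zeta)$ is $C^\infty$ in $(\zeta,\sigma)$ and that $\id-\mcG_{\zeta,\sigma}'(G_\sigma(\zeta))$ is invertible.

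Now let $A$ be arbitrary. Both $G_a$ and $G_\sigma$ have the form $\bG_\mu$. By \eqref{eq:positive}, the maps $h_a$ and $h_\sigma$ are holomorphic with nonnegative imaginary parts. Hence $\Psi=\Psi_{\zeta,a,\sigma}$ is well defined and satisfies $\Im\Psi\ge\Im\zeta$, so it is admissible.

We write down its fixed point. Let $g=\bG_{\mu^\Box_\SPN(A,\sigma)}(\zeta)$ and $w=\zeta-\sigma^2\eta(g)\in\HP(\C^2)$. Proposition~\ref{prop:equations}(2) says that $G_a(w)=g$, so
\begin{equation}\label{eq:psi}
\psi:=h_a(w)+\zeta=g^{-1}+\sigma^2\eta(g).
\end{equation}
The first expression shows that $\psi\in\HP(\C^2)$. The second shows that $g$ is a fixed point of $\mcG_{\psi,\sigma}$, so $G_\sigma(\psi)=g$. Thus $h_\sigma(\psi)+\zeta=w$, and $\Psi(\psi)=h_a(w)+\zeta=\psi$.

By Lemma~\ref{lem:schwarz}, all orbits of $\Psi$ converge to $\psi$, and $\id-\Psi'(\psi)$ is invertible. For $\zeta=(\sqrt z,\sqrt z)$ we have $G_\sigma(\psi)_1=g_1=\sqrt z\,G_{\mu^\Box_\SPN(A,\sigma)}(z)$, which is \eqref{eq:SPNformula}. This proves (2). Assertion (3) follows because \eqref{eq:SPNformula} involves $A$ only through $a$.

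Finally, by \eqref{eq:Ga} and the smoothness of $G_\sigma$, the map $\Psi_{\zeta,a,\sigma}(b)$ is $C^\infty$ in $(A,\sigma,b)$. By Lemma~\ref{lem:schwarz}(3), $\psi$ is $C^\infty$ in $(A,\sigma)$, and so is the right side of \eqref{eq:SPNformula}. This completes (4).
\end{proof}

\section{Conclusion}

\noindent The theory behind the Cauchy noise loss reduces to the recursion \eqref{eq:rec}, one Taylor estimate and the Schwarz lemma. Propositions~\ref{prop:measure} and \ref{prop:equations} take the place of free deterministic equivalents, and the identity \eqref{eq:psi} takes the place of the subordination theorem. Proposition~\ref{prop:measure} and Theorem~\ref{thm:gap} apply to every $(A,\sigma,V)$, so the determination gap also vanishes for the combined model $(A+\sigma Z)^*V(A+\sigma Z)$. We have not addressed the convergence of the stochastic optimization itself, which \cite{Hay} leaves open.

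\end{document}
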